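\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Hamm}{\mathrm{Hamm}}

\title{A short proof of the exponential rate of SCORE for weak signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SCORE clusters the nodes of a network by applying $k$-means to ratios of eigenvectors of the adjacency matrix. Jin, Ke and Luo proved that it has an exponential error rate and clusters perfectly in degree-corrected block models that may be sparse, severely heterogeneous and weak in signal. Their proof rests on a row-wise expansion of the empirical eigenvectors around the population ones.

We give a short, self-contained proof that needs no such expansion. Its main step is a deterministic lemma, proved by two inequalities, which says that the noise matrix is small in the maximum norm when applied to a leading empirical eigenvector. The eigenvector equation then displays the communities directly. The only probabilistic tool is Bernstein's inequality. The argument also weakens the required signal strength from $K^4\sqrt{\log(n)}$ to $K^{3/2}\sqrt{K+\log(n)}$, for $n$ nodes and $K$ communities, and gives an exponential bound on the probability of making any error.
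\end{abstract}

\section{Introduction}

In community detection we observe an undirected network on $n$ nodes through its adjacency matrix $A$, where $A(i,j)=1$ if $i$ and $j$ are joined and $A(i,j)=0$ otherwise. There are no self edges. The nodes fall into a known number $K$ of disjoint communities
\[
{\cal C}_1,{\cal C}_2,\ldots,{\cal C}_K,
\]
and the task is to find them from $A$. We take $K\geq2$ and $n\geq3$ throughout.

Showing that a spectral method labels most nodes correctly takes only classical perturbation bounds \cite{SCORE,LeiRinaldo}. Showing that it labels a given node correctly with overwhelming probability is harder, because the eigenvectors depend on the edges of that very node. Jin, Ke and Luo \cite{JKL} obtained such a guarantee for SCORE. This paper gives a simpler proof of their result.

\subsection{The degree-corrected block model (DCBM)}

The DCBM \cite{DCBM} has three parameters. The label matrix $\Pi=[\pi_1,\ldots,\pi_n]'$ has $\pi_i=e_k$ for $i\in{\cal C}_k$. The vector $\theta=(\theta_1,\ldots,\theta_n)'$ is positive and governs the degrees. The $K\times K$ matrix $P$ is symmetric and entry-wise non-negative, with unit diagonal. Put
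\[
\Omega=\Theta\Pi P\Pi'\Theta,\qquad\Theta=\diag(\theta_1,\ldots,\theta_n).
\]
The variables $A(i,j)$, $i<j$, are independent and Bernoulli with means $\Omega(i,j)$. Thus
\begin{equation}\label{model}
A=\Omega+E,\qquad\mbox{where}\quad E=W-\diag(\Omega)\quad\mbox{and}\quad W=A-\mathbb{E}[A].
\end{equation}
The matrix $\Omega$ has rank at most $K$. Let $\lambda_1,\ldots,\lambda_K$ be its leading eigenvalues, in decreasing order of magnitude. The signal is called weak when $|\lambda_K|$ is much smaller than $\lambda_1$.

\subsection{The orthodox SCORE}

The algorithm is due to Jin \cite{SCORE}. Given $(A,K)$, it does the following.
\begin{itemize}
\item {\it (PCA).} Find orthonormal eigenvectors $\hat\xi_1,\ldots,\hat\xi_K$ of $A$ for the $K$ eigenvalues $\hat\lambda_1,\ldots,\hat\lambda_K$ of largest magnitude. Since $A$ is non-negative, its spectral radius is an eigenvalue, and this is $\hat\lambda_1$.
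\item {\it (Normalization).} Represent node $i$ by $\hat r_i=(\hat\xi_1(i),\ldots,\hat\xi_K(i))'/\hat\xi_1(i)$.
\item {\it (Clustering).} Minimize $\sum_i\|\hat r_i-\hat v_{g(i)}\|^2$ over centers $\hat v_1,\ldots,\hat v_K$ and labels $g(i)\in\{1,\ldots,K\}$. Return $\widehat\Pi=[\hat\pi_1,\ldots,\hat\pi_n]'$, where $\hat\pi_i=e_{g(i)}$.
\end{itemize}
The first coordinate of $\hat r_i$ is always $1$. It is usually dropped, and keeping it does not affect the clustering. If $\hat\xi_1$ has a zero entry, the output may be arbitrary.

\subsection{Contribution of this paper}

The proof in \cite{JKL} compares empirical eigenvectors with population eigenvectors. Since the $\lambda_k$ may have different orders, it sorts them into groups, aligns each group by an orthogonal matrix, and extends the entry-wise theorem of \cite{AFWZ} to control the interaction between groups. It also imports six lemmas from \cite{MSCORE} and a preliminary error bound from \cite{SCORE}.

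Clustering does not require this comparison. If $Ax=\lambda x$ with $\lambda\neq0$, then
\begin{equation}\label{idea}
x=\lambda^{-1}\Omega x+\lambda^{-1}Ex.
\end{equation}
Whatever $x$ is, the $i$th entry of $\Omega x$ equals $\theta_i$ times a number that depends only on the community of $i$. This is exactly the structure that SCORE uses. So we let the first term of \eqref{idea} define the cluster centers, although they are then random, and we only have to bound $\|Ex\|_\infty$.

To do so we leave out the noise at one node, but we do not match $x$ with any particular eigenvector of the resulting matrix. We project $x$ onto its whole leading eigenspace, on which Bernstein's inequality holds uniformly. As a result, the proof involves no alignment, no grouping of eigenvalues and no condition number.

\subsection{Content and notations}

Section~\ref{sec:theory} states the results and relates them to earlier work. Section~\ref{sec:proof} contains the proofs. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\|\cdot\|_q$ for the $\ell^q$-norm, $e_i$ for a standard basis vector, and a prime for transposition. The largest and smallest entries of $\theta$ are $\theta_{\max}$ and $\theta_{\min}$, and $h=\theta_{\max}/\theta_{\min}$. The letter $C$ denotes a constant that depends only on $c_1,\ldots,c_4$ below and may change from line to line.

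\section{SCORE: perfect clustering and exponential rate}\label{sec:theory}

We use the regularity conditions of \cite{JKL}. Let $n_k=|{\cal C}_k|$, and let $\theta^{(k)}$ be $\theta$ with its entries outside ${\cal C}_k$ set to zero. The first two conditions are boundedness and balance:
\begin{gather}
\max_{k,\ell}P(k,\ell)\leq c_1,\qquad\theta_{\max}\leq c_1,\label{cond1}\\
\max_k n_k\leq c_2\min_k n_k,\qquad\max_k\|\theta^{(k)}\|\leq c_2\min_k\|\theta^{(k)}\|.\label{cond2}
\end{gather}
Let $G=K\|\theta\|^{-2}\diag(\|\theta^{(1)}\|^2,\ldots,\|\theta^{(K)}\|^2)$. Let $\mu_1,\ldots,\mu_K$ be the eigenvalues of $G^{1/2}PG^{1/2}$ in decreasing order of magnitude, and let $\eta_1$ be a unit eigenvector for $\mu_1$. The third condition is that, with $c_3\in(0,1)$,
\begin{equation}\label{cond3}
\min_{k\geq2}|\mu_1-\mu_k|\geq c_3|\mu_1|,\qquad\eta_1\mbox{ is positive},\qquad\max_k\eta_1(k)\leq c_4\min_k\eta_1(k).
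\end{equation}
The further assumption $\|\theta\|\to\infty$ of \cite{JKL} is not needed. Signal strength is measured by
\begin{equation}\label{SNR}
s_n=\alpha(\theta)\cdot\frac{|\lambda_K|}{\sqrt{\lambda_1}},\qquad\mbox{where}\quad\alpha(\theta)=\frac{\theta_{\min}}{\theta_{\max}}\cdot\frac{\|\theta\|}{\sqrt{\theta_{\max}\|\theta\|_1}}\leq1.
\end{equation}
The Hamming error is $\Hamm(\widehat\Pi,\Pi)=n^{-1}\sum_i1\{\hat\pi_i\neq\pi_i\}$. Both this error and the event $\widehat\Pi\neq\Pi$ are understood after the best permutation of the columns of $\widehat\Pi$.

\begin{thm}\label{thm:main}
There is a constant $a\in(0,1]$, depending only on $c_1,\ldots,c_4$, with the following property. In any DCBM that satisfies \eqref{cond1}--\eqref{cond3} and $as_n^2\geq K^3(K+\log(n))$,
\[
\mathbb{P}(\widehat\Pi\neq\Pi)\leq\exp(-as_n^2/K^3).
\]
\end{thm}

The statement is non-asymptotic, so $(K,\theta,\Pi,P)$ may all vary with $n$. It contains the exponential rate and the perfect clustering result of \cite[Theorems 2.1 and 2.2]{JKL}, which are part (a) below.

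\begin{cor}\label{cor:JKL}
Suppose \eqref{cond1}--\eqref{cond3} hold and $s_n\geq a_1^{-1}K^4\sqrt{\log(n)}$, where $a_1=\sqrt a/2$.
\begin{itemize}
\item[(a)] We have $\mathbb{P}(\widehat\Pi\neq\Pi)\leq n^{-4}$ and, for every $a_2>0$,
\[
\mathbb{E}\bigl[\Hamm(\widehat\Pi,\Pi)\bigr]\leq\frac{2K}{n}\sum_{i=1}^n\exp\biggl(-a_2\theta_i\min\biggl\{\frac{(\lambda_K^2/\lambda_1)\|\theta\|^2}{K^2\|\theta\|_3^3},\ \frac{(|\lambda_K|/\sqrt{\lambda_1})\|\theta\|}{K\theta_{\max}}\biggr\}\biggr)+n^{-4}.
\]
\item[(b)] If $a_2\leq a/(Kh^4)$, the last inequality holds without the term $n^{-4}$.
\end{itemize}
\end{cor}

The bound in \cite{JKL} has a remainder $o(n^{-3})$ in place of $n^{-4}$. Under its hypothesis on $s_n$, the entire error fits within that remainder, which is why $a_2$ is arbitrary in (a). Part (b) shows that the exponential term alone suffices, with a constant $a_2$, when $K$ and $\theta_{\max}/\theta_{\min}$ are bounded.

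\medskip
{\bf Remark.} The last sentence of \cite[Theorem 2.2]{JKL} asserts that, for bounded $K$ and $h$, the bound $\mathbb{P}(\widehat\Pi\neq\Pi)=o(n^{-3})$ holds once $|\lambda_K|/\sqrt{\lambda_1}$ exceeds a large constant. Corollary~\ref{cor:JKL} gives this with a large constant times $\sqrt{\log(n)}$. Without that factor the assertion is false for every method; see Section~\ref{subsec:example}.

\medskip
Leave-one-out analysis of eigenvectors was developed in \cite{ZhongBoumal,AFWZ}. The auxiliary matrix that we use, and the device of bounding a quantity by a fraction of itself, are standard in that literature; see \cite[Chapter 4]{CCFM}. Two works are especially close to Section~\ref{subsec:eigen}. Bhardwaj and Vu \cite{BV} study one eigenvector at a time with the help of the leading eigenspace of the leave-one-out matrix. They assume gaps between individual eigenvalues, and they iterate the leave-one-out step for sparse noise. Lei \cite{Lei} proves row concentration by a net argument, as we do, and handles large condition numbers by partitioning the eigenvalues.

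For the DCBM, the survey \cite{KeJin} also bases the exponential rate on row-wise eigenvector bounds. An analogous rate for the spherical normalization is in \cite{ALA}. Recently, Liu, Wang and Wang \cite{LWW} used isotropic local laws to prove perfect clustering for a different spectral algorithm, allowing unbalanced communities.

These works control the distance between empirical and population eigenvectors, which has uses beyond clustering. We do not recover the expansion in \cite[Theorem 4.1]{JKL}. Our contribution is that the weaker statement in Lemma~\ref{lem:key} has a very short proof and is enough. The rest of the argument uses familiar tools: the factorization of $\Omega$ in \cite{SCORE,LeiRinaldo}, the Davis--Kahan argument for one eigenvector \cite{DK}, and a $k$-means argument of the kind used in \cite{Lyzinski,SWZ}. All three are written out below.

\section{Proofs}\label{sec:proof}

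Besides Weyl's inequality and the Perron--Frobenius theorem, we quote only Bernstein's inequality \cite[Theorem 1.4]{Tropp}. If $X_j$ are finitely many independent, centered, symmetric $q\times q$ matrices with $\|X_j\|\leq1$ and $\|\sum_j\mathbb{E}[X_j^2]\|\leq d$, then for all $t>0$,
\begin{equation}\label{Bernstein}
\mathbb{P}\Bigl(\Bigl\|\sum_jX_j\Bigr\|\geq t\Bigr)\leq2q\exp\Bigl(-\frac{t^2/2}{d+t/3}\Bigr).
\end{equation}
The case $q=1$ is the scalar inequality.

\subsection{Analysis of the leading eigenvectors}\label{subsec:eigen}

Let $E^{(i)}$ be $E$ with its $i$th row and column set to zero. Let $V_i$ be the span of $K$ orthonormal eigenvectors of $\Omega+E^{(i)}$ whose eigenvalues are largest in magnitude, with ties broken by a fixed rule. For $T>0$, consider the event
\begin{equation}\label{event}
\|E\|\leq T,\qquad\mbox{and}\qquad|e_i'Ev|\leq T\|v\|_\infty\quad\mbox{for all }1\leq i\leq n\mbox{ and }v\in V_i.
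\end{equation}

\begin{lemma}\label{lem:key}
Suppose \eqref{event} holds. If $Ax=\lambda x$ and $|\lambda|\geq5T$, then $\|Ex\|_\infty\leq3T\|x\|_\infty$.
\end{lemma}

\begin{proof}
Fix $i$, put $m=|e_i'Ex|$, and write $x=v+u$ with $v\in V_i$ and $u\perp V_i$. Both $V_i$ and $V_i^\perp$ are invariant under $\Omega+E^{(i)}$. Since $\Omega$ has rank at most $K$ and $\|E^{(i)}\|\leq T$, Weyl's inequality shows that the eigenvalues on $V_i^\perp$ lie in $[-T,T]$. Hence
\[
4T\|u\|\leq\|(\lambda I_n-\Omega-E^{(i)})x\|=\|(E-E^{(i)})x\|\leq m+T|x(i)|.
\]
The last step holds because $(E-E^{(i)})x$ has $i$th entry $e_i'Ex$ and $j$th entry $E(j,i)x(i)$ for $j\neq i$. Now \eqref{event} and $\|v\|_\infty\leq\|x\|_\infty+\|u\|$ give
\[
m\leq T\|v\|_\infty+T\|u\|\leq T\|x\|_\infty+2T\|u\|\leq\tfrac32T\|x\|_\infty+\tfrac12m.\qedhere
\]
\end{proof}

From here on, $d=c_1\theta_{\max}\|\theta\|_1$. By \eqref{cond1}, every row sum of $\Omega$ is at most $d$.

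\begin{lemma}\label{lem:event}
If $K+\log(n)\leq L\leq d$ and $T=(8+c_1^2)\sqrt{dL}$, then \eqref{event} has probability at least $1-e^{-L}$.
\end{lemma}

\begin{proof}
Take $t=4\sqrt{dL}$. Since $t\leq4d$, the right side of \eqref{Bernstein} is at most $2qe^{-3L}$. In the sum $W=\sum_{i<j}W(i,j)(e_ie_j'+e_je_i')$, the expected squares of the terms add up to a diagonal matrix with entries at most $d$. So $\|W\|\leq t$, except with probability $2ne^{-3L}$.

Fix $i$ and condition on $E^{(i)}$, which determines $V_i$ and is independent of the $i$th row of $W$. In the ball $\{v\in V_i:\|v\|_\infty\leq1\}$, choose a maximal set of points whose mutual $\ell^\infty$-distances exceed $1/2$. Comparing volumes in $V_i$ shows that there are at most $5^K$ of them. For each such point, $e_i'Wv=\sum_{j\neq i}W(i,j)v(j)$ has independent centered terms bounded by $1$, with total variance at most $d$. So $|e_i'Wv|\leq t$ at all these points, except with probability $2\cdot5^Ke^{-3L}$. Every point of the ball is within $1/2$ of a chosen point. The supremum $S$ of $|e_i'Wv|$ over the ball therefore satisfies $S\leq t+S/2$, that is, $S\leq2t$.

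Since $\Omega(i,i)=\theta_i^2\leq c_1^2$ and $2t+c_1^2\leq T$, these bounds on $W$ imply \eqref{event}. As $K\geq2$, the total failure probability is at most $2n(1+5^K)e^{-3L}\leq ne^{2K-3L}\leq e^{-L}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We have $\lambda_1\geq\mathrm{trace}(\Omega)/K=\|\theta\|^2/K$, and $\lambda_1\leq d$ by the bound on row sums. So \eqref{SNR} gives
\[
s_n^2\leq\lambda_1\leq d,\qquad\mbox{and}\qquad s_n\leq\frac{\sqrt{c_1K}\,|\lambda_K|}{h\sqrt d}.
\]
By the first inequality, Lemma~\ref{lem:event} applies with $L=as_n^2/K^3$. By the second, the resulting $T$ satisfies
\begin{equation}\label{delta}
\delta:=\frac{2T}{|\lambda_K|}\leq\frac{C\sqrt a}{Kh}.
\end{equation}
It suffices to show that \eqref{event} implies $\widehat\Pi=\Pi$ when $a$ is small enough in terms of $c_1,\ldots,c_4$. The rest of the proof is deterministic, and no constant $C$ depends on $a$. We may assume $\delta\leq\min\{1/7,c_3\}$. Weyl's inequality then gives
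\begin{equation}\label{large}
|\hat\lambda_\ell|\geq|\lambda_K|-T\geq T/\delta\geq5T,\qquad1\leq\ell\leq K.
\end{equation}

\medskip\noindent{\it Step 1: the rows of the eigenvector matrix.}
Let $U$ be the $n\times K$ matrix with the orthonormal columns $\theta^{(k)}/\|\theta^{(k)}\|$. Then
\begin{equation}\label{factor}
\Omega=K^{-1}\|\theta\|^2\cdot UG^{1/2}PG^{1/2}U'.
\end{equation}
For $i\in{\cal C}_k$, the $i$th row of $U$ is $w_ie_k'$, where $w_i=\theta_i/\|\theta^{(k)}\|$. By \eqref{cond2}, $w_{\max}:=\max_jw_j\leq c_2hw_i$ for every $i$. The sign of $\hat\xi_1$ does not affect the clustering, and we choose it so that $\hat\xi_1'U\eta_1\geq0$.

Write $\hat\Xi=[\hat\xi_1,\ldots,\hat\xi_K]$ and $\hat\Lambda=\diag(\hat\lambda_1,\ldots,\hat\lambda_K)$. By \eqref{idea} and \eqref{factor}, there is a $K\times K$ matrix $B$ with
\[
\hat\Xi=UB+Z,\qquad\mbox{where}\quad Z=E\hat\Xi\hat\Lambda^{-1}.
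\]
By \eqref{large} and Lemma~\ref{lem:key},
\[
\|Z\|\leq\delta,\qquad\mbox{and}\qquad\|Ze_\ell\|_\infty\leq3\delta\|\hat\xi_\ell\|_\infty\quad\mbox{for all }\ell.
\]
Since $\hat\Xi$ and $U$ have orthonormal columns, the first bound puts all singular values of $B$ in $[1-\delta,1+\delta]$. The second then gives $\|\hat\xi_\ell\|_\infty\leq(1+\delta)w_{\max}+3\delta\|\hat\xi_\ell\|_\infty$, so $\|\hat\xi_\ell\|_\infty\leq2w_{\max}$. Hence every entry of $Z$ is at most $6\delta w_{\max}$ in magnitude. Put $y_i=\hat\Xi'e_i/w_i$ and $b_k=B'e_k$. By \eqref{delta},
\begin{equation}\label{rows}
\|y_i-b_k\|_\infty\leq6c_2h\delta\leq C\sqrt a/K,\qquad i\in{\cal C}_k.
\end{equation}

\medskip\noindent{\it Step 2: the denominators.}
By \eqref{factor} and \eqref{cond3}, $U\eta_1$ is a unit eigenvector of $\Omega$ for $\lambda_1$, and all other eigenvalues of $\Omega$ are at most $(1-c_3)\lambda_1$. Also, $\hat\lambda_1$ is the largest eigenvalue of $A$,\footnote{No tie between $\hat\lambda_1$ and $-\hat\lambda_1$ occurs on the event \eqref{event}. Indeed, with $\gamma=\|\theta\|^2/(c_2^2K)$, the matrix $U'\Omega U-\gamma I_K$ is entry-wise non-negative, so by Perron--Frobenius every eigenvalue of $\Omega$ is at least $\gamma-\lambda_1$. The two extreme eigenvalues of $A$ thus have a sum of at least $\gamma-2T$. This is positive for small $a$, by \eqref{delta} and $|\lambda_K|\leq c_1\|\theta\|^2$.} so $\hat\lambda_1\geq\lambda_1-T\geq(1-c_3/2)\lambda_1$. Since
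\[
\|(\hat\lambda_1I_n-\Omega)\hat\xi_1\|=\|E\hat\xi_1\|\leq T\leq\delta\lambda_1/2,
\]
the component of $\hat\xi_1$ orthogonal to $U\eta_1$ has norm at most $\delta/c_3$. With our choice of sign, it follows that
\[
\|Be_1-\eta_1\|\leq\|Ze_1\|+\|\hat\xi_1-U\eta_1\|\leq\delta+\sqrt2\,\delta/c_3\leq C\sqrt a/K.
\]
The entries of $Be_1$ are the numbers $b_k(1)$, and by \eqref{cond3} those of $\eta_1$ lie between $1/(c_4\sqrt K)$ and $c_4/\sqrt K$. Together with \eqref{rows}, this shows that for small $a$,
\begin{equation}\label{denominator}
b_k(1),\ y_i(1)\in\Bigl[\frac1{2c_4\sqrt K},\ \frac{2c_4}{\sqrt K}\Bigr],\qquad\mbox{for all }k\mbox{ and }i.
\end{equation}

\medskip\noindent{\it Step 3: the ratios.}
By \eqref{denominator}, $\hat r_i=y_i/y_i(1)$ is well defined, and so is $v_k=b_k/b_k(1)$. The bounds on the singular values of $B$ give $\|v_k\|\leq4c_4\sqrt K$ and, for $k\neq\ell$,
\begin{equation}\label{separation}
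\|v_k-v_\ell\|=\Bigl\|B'\Bigl(\frac{e_k}{b_k(1)}-\frac{e_\ell}{b_\ell(1)}\Bigr)\Bigr\|\geq\frac{1-\delta}{b_k(1)}\geq\frac{\sqrt K}{4c_4}.
\end{equation}
For $i\in{\cal C}_k$, \eqref{rows} and \eqref{denominator} give
\begin{equation}\label{radius}
\|\hat r_i-v_k\|=\frac{\|(y_i-b_k)-(y_i(1)-b_k(1))v_k\|}{y_i(1)}\leq CK\|y_i-b_k\|_\infty\leq C\sqrt a.
\end{equation}

\medskip\noindent{\it Step 4: $k$-means.}
Let $\rho$ be the last quantity in \eqref{radius}, and put $r=\rho\sqrt{c_2K}\geq\rho$. For small $a$, \eqref{separation} shows that the $v_k$ are more than $6r$ apart.

The true labels with the centers $v_k$ have $k$-means cost at most $n\rho^2$, so the same is true of any minimizer. Since $n_k\geq n/(c_2K)$, each ${\cal C}_k$ contains a node within distance $r$ of its fitted center. Thus each $v_k$ has a fitted center within distance $2r$. These $K$ centers are distinct, so they are all of the fitted centers. For any $i\in{\cal C}_k$, the point $\hat r_i$ is within $3r$ of the center near $v_k$, and more than $6r-2r-r=3r$ from every other center. A minimizer assigns each point to a nearest center, so $\widehat\Pi=\Pi$. \qed

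\subsection{Proof of Corollary~\ref{cor:JKL}}

The hypothesis gives $L=as_n^2/K^3\geq4K^5\log(n)\geq K+\log(n)$. By Theorem~\ref{thm:main},
\[
\mathbb{E}\bigl[\Hamm(\widehat\Pi,\Pi)\bigr]\leq\mathbb{P}(\widehat\Pi\neq\Pi)\leq e^{-L}\leq n^{-4},
\]
which proves (a). For (b), note that $\theta_i\|\theta\|^2\leq h\|\theta\|_3^3$ and $\alpha(\theta)^2\geq h^{-3}$. Therefore
\[
a_2\theta_i\cdot\frac{(\lambda_K^2/\lambda_1)\|\theta\|^2}{K^2\|\theta\|_3^3}\leq\frac{a_2h^4s_n^2}{K^2}\leq L,
\]
and each of the $n$ exponentials in the bound is at least $e^{-L}$. \qed

\subsection{Proof of the claim in the Remark}\label{subsec:example}

Take two communities of equal size, with $P(1,2)=1/2$ and $\theta_i^2=\log(n)/n$ for all $i$. Conditions \eqref{cond1}--\eqref{cond3} hold and $\|\theta\|\to\infty$. Moreover, $\lambda_1=\frac34\log(n)$ and $\lambda_2=\frac14\log(n)$, so $|\lambda_2|/\sqrt{\lambda_1}\to\infty$.

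Pick one node from each community. Exchanging their labels gives a second model of the same kind, with a different partition. A graph in which both nodes are isolated has the same probability under the two models, and such graphs have total probability at least $(1-\log(n)/n)^{2n}=(1+o(1))n^{-2}$. Hence any method errs with probability at least $(\frac12+o(1))n^{-2}$ in one of the two models. \qed

\end{document}
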